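# One Spike from Depth: Hessian Spectral Bifurcation in Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In balanced deep linear networks on whitened data, the Hessian has a dominant cluster that exceeds the bulk by a factor equal to the depth $L$. We prove a nonlinear counterpart that needs no whitening, alignment, randomness or width limit. If a ReLU network without hidden biases fits its data with squared weight norm at most $L+O(1)$, then its Hessian has exactly one eigenvalue of order $L$, and all others are bounded independently of depth. The outlier's eigenvector is asymptotically the weight vector itself. At large depth and small weight decay, every global minimizer on a finite dataset has such a single outlier, both for scalar regression and for classification with any number of classes.

For general activations, including tanh, we show that all growth of the Gauss-Newton matrix under this norm budget comes from the layer gains. Without norm control the depth law can fail. For a tanh network trained by gradient flow on whitened data of amplitude $a$, we prove that the gap is $\Theta(\min\{L,a^{-2}\})$.

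## 1 Introduction

The Hessian of a trained network typically has a few large eigenvalues above a bulk of small ones [2, 3]. These outliers limit the step size, and their eigenvectors carry most of the gradient [4]. They are usually traced to the data, and in classification their number tracks the number of classes [2, 5].

Deng, Liao, Ouyang, Pang and Yang [1] showed that depth is another source of outliers. They consider a deep linear network, whitened inputs, a rank-$r$ target, and a balanced initialization aligned with that target. They find $r^2$ eigenvalues that exceed the bulk by a factor of $L$, and call this *spectral bifurcation*. From a tanh experiment with $L\le7$, they suggest that the effect extends to nonlinear networks.

Related spectral formulas [6, 7] and the sharp results on the top eigenvalue [8, 9, 10] also concern linear networks. For nonlinear networks, outliers have been analyzed at random initialization and in the kernel regime [11, 12, 13], and by comparison with symmetric reference configurations [14]. A separate line of work shows that deep ReLU networks of small norm have nearly low-rank layers [15, 16, 17], and [16] relates this to a tangent kernel of size $O(L)$. To our knowledge, none of these results gives a depth-independent bound on the *second* Hessian eigenvalue of a trained nonlinear network. A bifurcation theorem needs such a bound.

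> **Key Question.** Does depth split the Hessian spectrum of trained nonlinear networks on general data, and if so, how many spikes does it create?

Our contributions are as follows.

- **C1 (Nonlinear Bifurcation).** For ReLU and leaky ReLU networks, we bound the full Hessian on the hyperplane orthogonal to the weight vector (Theorem 3.4). Every network that fits its data with squared norm at most $L+C$ then has exactly one spike of order $L$ above an $O(1)$ bulk (Corollary 3.5). The gap diverges whenever $C-\log L\to-\infty$, and this range is optimal.
- **C2 (Data-Independent Spike Count).** Deep global minimizers of the weight-decayed loss have exactly one spike. This holds for scalar regression and for cross-entropy with any number of classes (Corollary 3.6).
- **C3 (Role of the Activation).** For general activations, the same budget gives a depth-free bulk and a rapidly decaying sequence of spikes in the Gauss-Newton matrix (Theorem 3.7). For unregularized tanh networks, the linear growth suggested in [1] is false in general (Theorem 3.8).

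Several ingredients come from earlier work. Scaling the layers to exhibit a large eigenvalue is used in [9]. The budget $L+O(1)$, and the padding of a shallow network by scalar layers, appear in [15, 16, 17]. Our bound on the bulk adapts the classical method for Bernstein-type inequalities for homogeneous polynomials [18, 19].

## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. As in [1], $M\simeq I_r$ means that $M$ is $I_r$ padded with zeros.

**Deep Nonlinear Network.** For $L\ge2$, an activation $\phi$ and an input $x\in\mathbb R^d$, set
$$h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=\phi(z^l).$$
The network is $F=f+b$, where $f(x)=z^L\in\mathbb R^K$ and $b$ is an output bias. There are no hidden biases, and the widths are arbitrary. We assume that all layers are nonzero, and put
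$$\|W\|^2=\sum_{l=1}^L\|W^l\|^2,\qquad w=\frac{\|W\|}{\sqrt L},\qquad P=w^L .$$

**Loss Function.** The loss is $\mathcal L(W,b)=\mathbb E\,\ell(F(x),y)$, with $\ell$ convex and twice differentiable in its first argument. The expectation is over a finite dataset or a population with finite second moments. We write
$$\delta=\nabla\ell(F(x),y),\qquad A=\nabla^2\ell(F(x),y),\qquad \sigma^2=\|\mathbb E\,xx^\top\|_2 .$$
The squared loss is $\frac12\|F-y\|^2$. Training with weight decay $\mu>0$ minimizes $\mathcal L(W,b)+\frac\mu2\|W\|^2$.

**Gauss-Newton Decomposition.** The Hessian with respect to $(W,b)$ is $H=H_o+H_f$, where
$$H_o=\mathbb E\big[\nabla F^\top A\,\nabla F\big],\qquad H_f=\mathbb E\sum_{k=1}^K\delta_k\nabla^2F_k .$$
For piecewise linear $\phi$, derivatives are taken as in automatic differentiation. Let $D^l(x)=\operatorname{diag}\phi'(z^l)$, where at a kink any value between the two slopes is allowed. We differentiate the polynomial
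$$Q_x(U)=U^LD^{L-1}(x)\,U^{L-1}\cdots D^1(x)\,U^1x$$
at $U=W$, where it equals $f(x)$. On a finite dataset, this gives the classical Hessian away from kinks, and at a kink it covers the limiting Hessian from every adjacent activation region. For a population, $H$ is the mean of the per-sample Hessians.

## 3 Nonlinear Bifurcation Theory

### 3.1 Assumptions

**Assumption 3.1 (Homogeneous Activation).** We have $\phi(t)=\max\{t,\alpha t\}$ for some $\alpha\in[-1,1]$.

**Assumption 3.2 (Curvature Envelope).** There is a function $\omega(x,y)>0$ with $A\preceq\omega I$ such that the following are finite:
$$\beta=\mathbb E\,\omega,\qquad S^2=P^2\,\|\mathbb E\,\omega\,xx^\top\|_2,\qquad \varepsilon^2=\mathbb E\frac{\|\delta\|^2}{\omega}.$$

**Remark.** Assumption 3.1 includes ReLU, leaky ReLU and linear networks. Assumption 3.2 mainly fixes notation. For the squared loss we take $\omega=1$, so that $\beta=1$, $S=\sigma P$ and $\varepsilon^2=2\mathcal L$.

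### 3.2 Main Result

A derivative of the network is a sum of $L$ terms, and a second derivative is a sum of about $L^2$ terms. The next lemma shows that these terms cannot accumulate in directions orthogonal to $W$.

**Lemma 3.3 (Depth-Free Derivatives).** Under Assumptions 3.1 and 3.2, if $\sum_l\langle V^l,W^l\rangle=0$, then
$$\mathbb E\,\omega\|\partial_Vf\|^2\le\frac{eS^2}{w^2}\|V\|^2,\qquad \mathbb E\,\omega\|\partial_V^2f\|^2\le\frac{e^2S^2}{w^4}\|V\|^4 .$$

Put $\kappa=\mathbb E[f^\top Af]$ and $\tau=\mathbb E[\delta^\top f]$. The spike level and the bulk level are
$$\rho=\frac{L\kappa+(L-1)\tau}{w^2},\qquad B=\beta+\frac{eS(S+\varepsilon)}{w^2}.$$

**Theorem 3.4 (Hessian Bifurcation).** Under Assumptions 3.1 and 3.2, at every $(W,b)$,
$$\lambda_1(H)\ge\rho,\qquad\lambda_2(H)\le B,\qquad\sum_{j\ge2}\lambda_j(H_o)\le\mathbb E\Big[\Big(1+\frac{eP^2\|x\|^2}{w^2}\Big)\operatorname{tr}A\Big].$$
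Suppose also that $\rho\ge2B$, and let $\chi=L(\sqrt\kappa+\varepsilon)^2/(w^2\rho)$. Then:

1. **(Dominant Space)** Exactly one eigenvalue of $H$ exceeds $B$. It lies in $[\rho,\ \rho+2\chi B]$. The angle $\vartheta$ between its eigenvector and $(W,0)$ satisfies $\tan^2\vartheta\le4\chi B/\rho$.
2. **(Bulk Space)** All other eigenvalues lie in $[-(1+\chi)B,\ B]$.

**Explanation.** The spike level contains a factor $L$, while the bulk level depends on the architecture only through $P$ and $w$. So the spectrum splits as soon as the network computes a nontrivial function with $P=O(1)$. This is a condition on the weight norm alone.

**Corollary 3.5 (Bifurcation under a Norm Budget).** Consider the squared loss under Assumption 3.1, and let $\nu=\mathbb E\|y-\mathbb Ey\|^2>0$. Suppose that
$$\|W\|^2\le L+C,\qquad \mathbb E\|F(x)-y\|^2\le\nu/9,$$
where $0\le C\le L$. Put $B_C=1+5\sigma^2e^C$. If $L\ge18B_C/\nu$, then
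$$\lambda_1(H)\ge\frac{\nu L}9,\qquad\max_{j\ge2}|\lambda_j(H)|\le6B_C,\qquad\tan^2\vartheta\le\frac{162B_C}{\nu L}.$$

**Remark.** These bounds do not involve the widths, the input dimension or the sample size. They also need no stationarity. Suppose training starts with $\|W\|^2\le L+C_0$ and loss $\mathcal L_0$, and never increases the objective with weight decay $\mu$. Then every iterate satisfies the budget with $C=C_0+2\mathcal L_0/\mu$.

At global minimizers, no hypothesis on the weights is needed. Call a finite dataset *standard* if its $N$ inputs are distinct and have last coordinate $1$. A two-layer ReLU network with $N$ hidden units can take any prescribed values on such inputs: project them injectively onto a line and interpolate.

**Corollary 3.6 (Bifurcation at Every Minimizer).** Let $\phi$ be ReLU, and consider either of the following problems.

- **(a) Regression.** The loss is squared and $K=1$. The regression function is nonconstant and equals $g+b_0$, where $g\ge0$ is a bias-free ReLU network of any fixed depth. The first layers of the trained network are at least as wide as those of $g$. This covers every standard dataset with nonconstant labels.
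- **(b) Classification.** The loss is cross-entropy on a standard dataset with $K\ge2$ nonempty classes. The first hidden layer has width at least $N$.

There are $c,c',L_*>0$, depending only on the data and on $g$, with the following property. For $L\ge L_*$ and $0<\mu\le c/L$, every global minimizer of $\mathcal L+\frac\mu2\|W\|^2$ satisfies
$$\lambda_1(H)\ge cL\max_{j\ge2}|\lambda_j(H)|,\qquad\tan^2\vartheta\le c'/L .$$
In case (a), moreover,
$$\lambda_1(H)=L\,\mathbb Ef^2+O(1),\qquad\lambda_2(H)=\Theta(1),\qquad\frac{\lambda_1(H)}{\lambda_2(H)}=\Theta(L).$$

**Explanation.** The data determine the constants, and hence the depth at which the gap appears. They do not determine the number of spikes. In particular, a deep optimal $K$-class network has one outlier on the largest spectral scale, for every $K$. The scale $\mu\lesssim1/L$ is the natural one, because an output of order one already requires $\|W\|^2\ge L-O(1)$.

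**Proof Sketch.** If $V\perp W$, then $\|W+\zeta V\|^2=\|W\|^2+|\zeta|^2\|V\|^2$ for every *complex* $\zeta$. Hence $\zeta\mapsto Q_x(W+\zeta V)$ is bounded independently of depth on a disc, and so are its Taylor coefficients. This controls $H$ on a hyperplane. Euler's identity gives the remaining row of $H$. For minimizers, we bound $P$ by comparison with a network that carries its prediction through one neuron. In classification, that neuron carries the class index. Full proofs are in Appendix A.

### 3.3 Non-Homogeneous Activations

Without homogeneity, scaling different layers changes $f$ in different ways. These $L$ *gain directions*, $(0,\dots,W^l,\dots,0)$, still account for all growth with depth. The next theorem concerns $H_o$, which equals $H$ at zero residual.

**Theorem 3.7 (General Activations).** Let $\phi\in C^1$ satisfy $\phi(0)=0$ and $0\le\phi'\le1$. Consider the squared loss with $K=1$. Suppose $\|W\|^2\le L+C$ with $0\le C\le L$, and put $M=e^{C+1}\mathbb E\|x\|^2$.

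1. **(Bulk Space)** The compression of $H_o$ to the orthogonal complement of the gain directions has trace at most $1+2M$.
2. **(Decay of Spikes)** For $1\le k\le L$, we have $\sum_{j>k}\lambda_j(H_o)\le1+42ML/k$.
3. **(Dominant Space)** If $x\sim\mathcal N(0,I_d)$ and $\operatorname{Var}f\ge\nu>0$, then $\lambda_1(H_o)=\Theta(L)$ as $L\to\infty$, with constants depending only on $C,d,\nu$.

We now return to the training setup of [1], with whitened inputs, an aligned uniform initialization and no weight decay. We use $\phi_a(t)=\tanh(at)/a$ in the hidden layers. Up to a constant factor in the loss, this is a tanh network whose inputs and labels have amplitude $a$.

**Theorem 3.8 (Saturation of the Gap).** Let $0<a\le\frac12$ and $1\le r<\min\{d,K\}$. Let $x$ be uniform on $\{\pm1\}^d$ and $y=(x_1,\dots,x_r,0,\dots,0)$. Train the network with activation $\phi_a$ and no output bias by gradient flow on the squared loss, starting from $W^l\simeq I_r$. The flow converges to zero loss, and the nonzero eigenvalues of the limiting Hessian are:

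1. **(Dominant Space)** an eigenvalue $\Lambda$ of multiplicity $r^2$, with
$$\tfrac1{12}\min\{L,a^{-2}\}\le\Lambda\le\min\{L,8a^{-2}\};$$
2. **(Bulk Space)** an eigenvalue in $[\frac23,1]$ of multiplicity $(K-r)r$, and an eigenvalue in $(0,1]$ of multiplicity $(d-r)r$.

**Explanation.** The multiplicities are those of the linear theory, and the gap grows linearly while $L\lesssim a^{-2}$. Beyond that depth, the ratio of the dominant eigenvalue to the mean bulk eigenvalue stays bounded. Linear growth at small depths therefore cannot be extrapolated.

## 4 Examples

**The budget in Corollary 3.5 is optimal.** Take a linear network of width one, centered whitened inputs with $d\ge2$, and $y=x_1$. Set $W^1=L^{-1/2}\mathbf e_1^\top$ and $W^l=L^{1/(2L-2)}$ for $l\ge2$. The loss is zero and $\|W\|^2=L+\log L-1+o(1)$.

Here $\partial f/\partial W^1_j=\sqrt L\,x_j$, and the derivative in each other layer is $x_1$ times a number at most $1$. So the top $d$ eigenvalues all lie in $[L,2L]$, and there is no isolated spike.

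**The linear count $r^2$ does not extend to the budget $2L+O(1)$.** Let $x=(1,t)$ with $t$ uniform on $[1,2]$, and fix points $1<t_1<\dots<t_m<2$. Define
$$\psi_0=t,\qquad\psi_j=\psi_{j-1}+\tfrac1m\big(\psi_{j-1}-c_j\big)_+,\qquad c_j=\psi_{j-1}(t_j)\le2e .$$
A ReLU network can carry $(1,\psi_j)$ through $L/(m+1)-O(1)$ identity layers for each $j=0,\dots,m$, and output $\psi_m$. Each update uses one extra neuron, with incoming weights $m^{-1/2}(-c_j,1)$ and outgoing weight $m^{-1/2}$. Thus $\|W\|^2\le2L+32$ for every $m$.

In each layer of the $j$th stretch, the derivative of $f$ in the weight from the constant neuron to the other neuron is
$$\prod_{i>j}\big(1+m^{-1}\mathbf 1\{t>t_i\}\big).$$
These $m+1$ functions are linearly independent, as their first jumps show. Hence $H_o$ has at least $m+1$ eigenvalues of order $L$, and $m$ is arbitrary.

**Theorem 3.7 applies to nontrivial tanh networks.** Take a scalar chain acting on $x_1$. For $l\le L/2$ set $W^l=l/(l+1)$ and $W^{L+1-l}=(l+1)/l$, with middle weight $1$ if $L$ is odd. Then $\|W\|^2\le L+5$. Iterating $\coth^2t\le t^{-2}+1$ gives $f^2\ge x_1^2/(1+2x_1^2)$. Since $f$ is odd, its Gaussian variance is bounded below uniformly in $L$.

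## 5 Conclusion

Depth splits the Hessian spectrum of nonlinear networks when their weight norm is close to the least possible. For homogeneous activations it creates a single spike, whatever the data and the number of classes. The direction responsible for this spike only rescales $f$, and projecting it out removes the depth factor from the curvature. This is consistent with the observation that training makes little progress inside the dominant subspace [20].

Our positive results concern small-norm networks and global minimizers. We do not prove that gradient descent reaches them from a standard random initialization.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.3

We may assume $\|V\|=1$. The gates have operator norm at most $1$. So for complex matrices $U^l$,
$$\|Q_x(U)\|\le\|U^1x\|\prod_{l\ge2}\|U^l\|.$$
Also $\mathbb E\,\omega\|U^1x\|^2\le\|\mathbb E\,\omega xx^\top\|_2\|U^1\|^2$. The AM-GM inequality then gives
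$$\mathbb E\,\omega\|Q_x(U)\|^2\le\|\mathbb E\,\omega xx^\top\|_2\,\big(\|U\|^2/L\big)^L .$$
Take $U=W+\zeta V$ with $\zeta\in\mathbb C$. Since $V$ and $W$ are real and orthogonal, $\|U\|^2=Lw^2+|\zeta|^2$. Therefore
$$\mathbb E\,\omega\|Q_x(W+\zeta V)\|^2\le S^2\Big(1+\frac{|\zeta|^2}{Lw^2}\Big)^L\le S^2e^{|\zeta|^2/w^2}.\tag{1}$$

Write $Q_x(W+\zeta V)=\sum_kc_k(x)\zeta^k$, so that $\partial_Vf=c_1$ and $\partial_V^2f=2c_2$. Averaging (1) over $|\zeta|=R$ and using Parseval's identity yields
$$\sum_kR^{2k}\,\mathbb E\,\omega\|c_k\|^2\le S^2e^{R^2/w^2}.$$
The choices $R^2=w^2$ for $k=1$ and $R^2=2w^2$ for $k=2$ give the two claims. ∎

Setting $\zeta=0$ in (1) also shows that $\kappa\le S^2$.

### A.2 Proof of Theorem 3.4

Let $u=(W/\|W\|,0)$, and let $v=(V,b')$ be a unit vector orthogonal to $u$.

**The hyperplane.** By Lemma 3.3 and the Minkowski and Cauchy-Schwarz inequalities,
$$0\le v^\top H_ov\le\mathbb E\,\omega\|\partial_Vf+b'\|^2\le\Big(\frac{\sqrt e\,S}{w}\|V\|+\sqrt\beta\,\|b'\|\Big)^2\le\frac{eS^2}{w^2}+\beta ,$$
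$$|v^\top H_fv|=|\mathbb E\,\delta^\top\partial_V^2f|\le\frac{e\,\varepsilon S}{w^2}.$$
So the compression $H_\perp$ of $H$ to $u^\perp$ satisfies $\|H_\perp\|_2\le B$. The Courant-Fischer theorem gives $\lambda_2(H)\le B$.

Apply Lemma 3.3 to a point mass at $x$. It shows that the Jacobian $J$ of $F(x)$ restricted to $u^\perp$ satisfies $\|J\|_2^2\le1+eP^2\|x\|^2/w^2$. The trace bound follows from
$$\sum_{j\ge2}\lambda_j(H_o)\le\operatorname{tr}H_o-u^\top H_ou=\mathbb E\operatorname{tr}(J^\top AJ)\le\mathbb E\big[\|J\|_2^2\operatorname{tr}A\big].$$

**The remaining row.** The polynomials $Q_x$ and $\partial_VQ_x$ are homogeneous of degrees $L$ and $L-1$. By Euler's identity,
$$\partial_uf=\frac{\sqrt L}{w}f,\qquad\partial_u^2f=\frac{L-1}{w^2}f,\qquad\partial_u\partial_Vf=\frac{L-1}{\sqrt L\,w}\,\partial_Vf .$$
Hence $u^\top H_ou=L\kappa/w^2$ and $u^\top Hu=\rho$, so $\lambda_1(H)\ge\rho$.

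Cauchy-Schwarz for the positive semidefinite form $H_o$, together with Lemma 3.3, gives
$$|u^\top H_ov|\le\frac{\sqrt{L\kappa B}}{w},\qquad|u^\top H_fv|\le\frac{\sqrt L}{w}\,\varepsilon\,\frac{\sqrt e\,S}{w}\le\frac{\varepsilon\sqrt{LB}}{w}.$$
When $\rho\ge2B$, we thus have, with respect to $\mathbb Ru\oplus u^\perp$,
$$H=\begin{pmatrix}\rho&\gamma^\top\\ \gamma&H_\perp\end{pmatrix},\qquad\|\gamma\|^2\le\chi\rho B .$$

**The spectrum.** Since $\lambda_1\ge\rho>B$, the top eigenvector is not orthogonal to $u$. Write it as $u+\xi$ with $\xi\perp u$. Then $\xi=(\lambda_1I-H_\perp)^{-1}\gamma$, so $\|\xi\|\le2\|\gamma\|/\rho$. It follows that
$$\tan^2\vartheta=\|\xi\|^2\le4\chi B/\rho,\qquad\lambda_1=\rho+\gamma^\top\xi\le\rho+2\chi B .$$
Finally, for any real $t$ and any $\xi\perp u$,
$$\rho t^2+2t\gamma^\top\xi+\xi^\top H_\perp\xi\ge-\big(\|\gamma\|^2/\rho+B\big)\|\xi\|^2 .$$
So every eigenvalue is at least $-(1+\chi)B$. ∎

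### A.3 Proofs of Corollaries 3.5 and 3.6

**Corollary 3.5.** Here $\kappa=\mathbb E\|f\|^2$ and $\varepsilon\le\sqrt\nu/3$. The triangle inequality for standard deviations gives
$$\sqrt\kappa\ge\sqrt\nu-\varepsilon\ge\tfrac23\sqrt\nu\ge2\varepsilon .$$
Thus $|\tau|\le\varepsilon\sqrt\kappa\le\kappa/2$. Since $w^2\le1+C/L\le2$, we get
$$\rho\ge\frac{L\kappa}{2w^2}\ge\frac{\nu L}{9},\qquad\chi\le\frac92 .$$
Also $\varepsilon\le S/2$ and $S^2/w^2=\sigma^2w^{2L-2}\le\sigma^2e^C$. Hence $B\le1+\frac32e\,\sigma^2e^C\le B_C$. The condition on $L$ gives $\rho\ge2B$, and Theorem 3.4 yields the three bounds. ∎

For Corollary 3.6 we use the following construction. A nonnegative scalar passes unchanged through any number of ReLU layers of weight $1$. By homogeneity, we can then equalize the layer norms without changing the function. If their product is $\Gamma$, the resulting network has $\|W\|^2=L\Gamma^{2/L}$, that is, $P=\Gamma$.

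**Corollary 3.6(a).** Let $y^*=g+b_0$ and $\nu=\operatorname{Var}y^*$, and let $\Gamma$ be the product of the layer norms of $g$. The loss is a constant plus $\frac12\mathbb E(F-y^*)^2$. Comparing a minimizer with the extension of $g$ to depth $L$ gives
$$\mathbb E(F-y^*)^2+\mu Lw^2\le\mu L\,\Gamma^{2/L}.$$
So $P\le\Gamma$. If $\mu L\le\nu/(4\max\{1,\Gamma\})$, then also $\mathbb E(F-y^*)^2\le\nu/4$. Consequently
$$\nu/4\le\operatorname{Var}f\le\kappa\le\sigma^2P^2 .$$
Thus $P$ is bounded above and away from zero, and $w^2=P^{2/L}=1+O(1/L)$.

Replacing $W$ by $tW$ multiplies $f$ by $t^L$, so the objective is smooth along this ray. Its derivative at $t=1$ vanishes, which gives $\tau=-\mu w^2$. Therefore
$$\rho=L\kappa/w^2-(L-1)\mu=L\kappa+O(1).$$
The quantities $\varepsilon$, $B$ and $\chi$ are all $O(1)$. For large $L$, Theorem 3.4 now gives every claim except the lower bound on $\lambda_2$.

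For that bound, compress $H$ to the span of $u$ and the bias direction. The result is
$$\begin{pmatrix}\rho&\sqrt L\,\mathbb Ef/w\\ \sqrt L\,\mathbb Ef/w&1\end{pmatrix}.$$
Its determinant is $L\operatorname{Var}f+O(1)$, and its trace is positive and $O(L)$. So its smaller eigenvalue is bounded below by a positive constant. By interlacing, so is $\lambda_2(H)$. ∎

**Corollary 3.6(b).** Number the classes $1,\dots,K$, and choose a two-layer network $g$ with $g(x_i)=y_i$. For $t>0$, consider the logits
$$F_k=2tk\,g(x)-tk^2=t\big(g^2-(g-k)^2\big).$$
On each sample the correct logit exceeds all others by at least $t$, so the loss is at most $Ke^{-t}$. At every depth $L\ge3$, these logits are realized with $P=t\Gamma$, where $\Gamma$ depends only on $g$ and $K$.

*Margin and norm.* The loss $\mathcal L$ of a minimizer satisfies
$$\mathcal L\le Ke^{-t}+\tfrac12\mu L\max\{1,t\Gamma\}\qquad\text{for all }t>0 .$$
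So $\mathcal L$ is as small as we wish once $\mu L\le c$ with $c$ small. We may therefore assume
$$m:=\log\frac1{2N\mathcal L}\ge\max\{4,\log(2NK)\}.$$
Each sample has loss at most $N\mathcal L\le\frac12$. Its softmax vector $p$ therefore has $p_y\ge\frac12$, and
$$\sum_{k\ne y}e^{F_k-F_y}\le e^{N\mathcal L}-1\le e^{-m}.$$
So every margin is at least $m$.

The comparison network with $t=\log(K/\mathcal L)\le2m$ has loss at most $\mathcal L$. By optimality, $P\le2m\Gamma$.

*Bulk level.* We have $\delta=p-\mathbf e_y$ and $A=\operatorname{diag}p-pp^\top$. Hence $\|\delta\|^2\le2(1-p_y)^2$ and $\operatorname{tr}A\le2(1-p_y)$. Take $\omega=2(1-p_y)$ and put $q=\mathbb E(1-p_y)$. Then
$$\beta=2q,\qquad\varepsilon^2\le q,\qquad S^2\le8qm^2\Gamma^2\max_i\|x_i\|^2,\qquad w^2\le\max\{1,2m\Gamma\}.$$
It follows that $w^2B\le c_1qm^2$, where $c_1$ depends only on the data and on $g$.

*Spike level.* Optimality in $b$ gives $\mathbb E\delta=0$. Therefore
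$$-\tau=-\mathbb E\,\delta^\top F=\mathbb E\sum_kp_k(F_y-F_k)\ge mq .$$
For one sample, apply Cauchy-Schwarz under $k\sim p$ to the covariance of $f_k$ and $\mathbf 1\{k=y\}$. This gives
$$(\delta^\top f)^2\le\frac{1-p_y}{p_y}\,f^\top Af .$$
A second application, over the samples, yields $\tau^2\le2q\kappa$. Hence $\kappa\ge m|\tau|/2\ge2|\tau|$ and $\kappa\ge m^2q/2\ge8\varepsilon^2$. We conclude that
$$\rho\ge\frac{L\kappa}{2w^2},\qquad\chi\le4,\qquad\frac\rho B\ge\frac{L}{4c_1}.$$
Theorem 3.4 finishes the proof. ∎

### A.4 Proof of Theorem 3.7

Fix $x$. Put $w_l=\|W^l\|$, $\hat W^l=W^l/w_l$ and $\Pi=\prod_lw_l$. By AM-GM,
$$\Pi^2\le e^C,\qquad(\Pi/w_l)^2\le\Big(\frac{L+C}{L-1}\Big)^{L-1}\le e^{C+1}.\tag{2}$$
Normalize the forward and backward signals by
$$\hat z^l=\frac{z^l}{w_1\cdots w_l},\quad\hat h^l=\frac{h^l}{w_1\cdots w_l},\quad\hat g^l=\frac{\partial f/\partial z^l}{w_{l+1}\cdots w_L},\quad\hat r^{\,l-1}=(\hat W^l)^\top\hat g^l .$$
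Then $\hat z^l=\hat W^l\hat h^{l-1}$ and $\nabla_{W^l}f=(\Pi/w_l)\,\hat g^l(\hat h^{l-1})^\top$.

The vectors $\hat h^l$ and $\hat g^l$ are obtained from $\hat z^l$ and $\hat r^{\,l}$, respectively, by diagonal matrices with entries in $[0,1]$. This gives two monotone chains:
$$\begin{aligned}\|x\|&=\|\hat h^0\|\ge\|\hat z^1\|\ge\|\hat h^1\|\ge\dots\ge\|\hat z^L\|=|f|/\Pi,\\ 1&=\|\hat g^L\|\ge\|\hat r^{\,L-1}\|\ge\|\hat g^{L-1}\|\ge\dots\ge\|\hat r^{\,0}\|=\|\nabla_xf\|/\Pi .\end{aligned}\tag{3}$$

**Part 1.** Let $a_l=\|\hat g^l\|\,\|\hat h^{l-1}\|$ and $\xi_l=\langle\hat g^l,\hat z^l\rangle$. The component of $\hat g^l(\hat h^{l-1})^\top$ along $\hat W^l$ is $\xi_l\hat W^l$. The orthogonal remainder has squared norm $n_l=a_l^2-\xi_l^2$.

For a matrix $U$ of unit Frobenius norm and any vectors $g,h$,
$$\|g\|^2\|Uh\|^2+\|h\|^2\|U^\top g\|^2-(g^\top Uh)^2\le\|g\|^2\|h\|^2 .$$
Indeed, choose orthonormal bases that start with the directions of $g$ and $h$. The inequality then says that the entries in the first row or first column of $U$ have sum of squares at most $1$.

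Combining this with (3),
$$n_l\le\big(\|\hat h^{l-1}\|^2-\|\hat z^l\|^2\big)+\|x\|^2\big(\|\hat g^l\|^2-\|\hat r^{\,l-1}\|^2\big).$$
Summing along the two chains gives
$$\sum_ln_l\le2\|x\|^2.\tag{4}$$
Part 1 follows from (2) and (4), since the bias direction contributes $1$ to the trace.

**Part 2.** We show that the sequence $\xi_l|\xi_l|$ has bounded total variation.

By (3), $a_l^2$ is a product of two monotone sequences and has total variation at most $2\|x\|^2$. By (4), $\xi_l^2=a_l^2-n_l$ then has total variation at most $6\|x\|^2$.

To control sign changes, write
$$\xi_{l+1}-\xi_l=\langle\hat r^{\,l},\hat h^l-\hat z^l\rangle+\langle\hat r^{\,l}-\hat g^l,\hat z^l\rangle .$$
Since $(1-s)^2\le1-s^2$ on $[0,1]$,
$$(\xi_{l+1}-\xi_l)^2\le2\big(\|\hat z^l\|^2-\|\hat h^l\|^2\big)+2\|x\|^2\big(\|\hat r^{\,l}\|^2-\|\hat g^l\|^2\big).$$
These terms sum to at most $4\|x\|^2$.

The increment of $\xi_l|\xi_l|$ has size $|\xi_{l+1}^2-\xi_l^2|$ when the signs agree, and at most $(\xi_{l+1}-\xi_l)^2$ otherwise. So its total variation is at most $10\|x\|^2$.

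Split the layers into $k$ intervals of length at most $2L/k$. Let $\bar\xi_l$ be the value of $\xi$ at the start of the interval containing $l$. The elementary inequality
$$(s-s')^2\le2\,\big|\,s|s|-s'|s'|\,\big|\tag{5}$$
gives $\sum_l(\xi_l-\bar\xi_l)^2\le40(L/k)\|x\|^2$.

For each interval $I$, form the parameter vector with blocks $\hat W^l/w_l$ for $l\in I$ and zero elsewhere. These $k$ vectors do not depend on $x$. The squared distance from $\nabla F(x)$ to their span is at most
$$1+\sum_l(\Pi/w_l)^2\big(n_l+(\xi_l-\bar\xi_l)^2\big)\le1+42\,e^{C+1}\frac Lk\|x\|^2 .$$
Taking expectations and applying Ky Fan's variational principle proves Part 2.

**Part 3.** By (2) and (3), $\operatorname{tr}H_o\le1+ML$, which is the upper bound.

For the lower bound, (3) gives $a_l\ge|f|\,\|\nabla_xf\|/\Pi^2$. Also $\sum_lw_l^{-2}\ge L^2/(L+C)\ge L/2$. Hence
$$\operatorname{tr}H_o\ge\tfrac12Le^{-C}\,\mathbb E\big[f^2\|\nabla_xf\|^2\big].$$
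The Gaussian Poincaré inequality $\operatorname{Var}G\le\mathbb E\|\nabla G\|^2$, applied to $G=f|f|$, bounds the last expectation below by $\frac14\operatorname{Var}(f|f|)$. Applying (5) to two independent copies of $f$, followed by Jensen's inequality, gives $\operatorname{Var}(f|f|)\ge\nu^2/2$. Thus $\operatorname{tr}H_o\ge c_0L$ with $c_0=\nu^2e^{-C}/16$.

Take $k=\lceil168M/c_0\rceil$. For $L\ge\max\{k,4/c_0\}$, Part 2 shows that the eigenvalues after the $k$th sum to at most $c_0L/2$. So $\lambda_1(H_o)\ge c_0L/(2k)$. ∎

### A.5 Proof of Theorem 3.8

**Step 1: Reduction to a scalar chain.** Suppose $W^l\simeq w_lI_r$ with $w_l>0$. Define scalars $h_0=1$, $z_l=w_lh_{l-1}$ and $h_l=\phi_a(z_l)$. Since $\phi_a$ is odd and $x_i=\pm1$, the network computes $z_Ly$. Put
$$t_l=az_l,\qquad q(t)=\frac{2t}{\sinh2t},\qquad s_l=\frac{\partial\log z_L}{\partial\log w_l}=\prod_{j=l}^{L-1}q(t_j).$$
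The function $q$ is decreasing, and $0<s_1<\dots<s_L=1$.

Because $\phi_a'$ is even, the gates do not depend on $x$. The only nonzero derivatives of the network are
$$\frac{\partial f}{\partial W^l_{ij}}=\frac{z_Ls_l}{w_l}\,x_j\,\mathbf e_i ,\tag{6}$$
and they occur in three cases:

- $i,j\le r$, for any $l$;
- $l=1$ and $i\le r<j$;
- $l=L$ and $j\le r<i$.

The functions $x_j\mathbf e_i$ are orthonormal, and the residual is $(z_L-1)\sum_{i\le r}x_i\mathbf e_i$. So gradient flow preserves the form $W^l\simeq w_lI_r$, and
$$\frac{d}{dt}w_l^2=2z_L(1-z_L)\,s_l .\tag{7}$$

**Step 2: Convergence.** Initially $z_L<1$. Points with $z_L=1$ are stationary, so this inequality persists. By (7), all $w_l$ increase in time and satisfy $w_1\le\dots\le w_L$. All $z_l$ therefore increase in time, and all $s_l$ are nonincreasing in time.

The last weight $w_L=z_L/h_{L-1}$ is bounded because $h_{L-1}$ increases. So the flow converges, and (7) with $l=L$ forces $z_L\to1$.

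From now on all quantities are evaluated at the limit. Let $\Delta=w_L^2-1$. Integrating $d(w_l^2)=s_l\,d(w_L^2)$ and using the monotonicity of $s_l$ in time gives
$$1+\Delta s_l\le w_l^2\le1+\Delta .\tag{8}$$
At zero residual $H=H_o$. By (6), its nonzero eigenvalues are
$$\Lambda=\sum_l\frac{s_l^2}{w_l^2},\qquad\frac1{1+\Delta},\qquad\frac{s_1^2}{w_1^2},$$
with multiplicities $r^2$, $(K-r)r$ and $(d-r)r$.

**Step 3: Two preliminary bounds.** The weights are nondecreasing in $l$, so $h_l\ge h_{l-1}$ implies $h_{l+1}\ge h_l$. Hence $h_l$ is largest at an endpoint. Since $h_0=1$ and $h_{L-1}=1/w_L\le1$, we have $h_l\le1$ throughout. Thus
$$t_l\le\operatorname{artanh}a\le1.1a\le0.55\qquad(l<L).\tag{9}$$

Next, $\coth^2t\ge t^{-2}+\frac23$ and (8) give
$$h_l^{-2}\ge\frac{h_{l-1}^{-2}}{1+\Delta}+\frac23a^2 .$$
If $\Delta\le a^2/3$, induction would give $h_l^{-2}>1+a^2/3$ for all $l\ge1$. This contradicts $h_{L-1}^{-2}=1+\Delta$. Therefore $\Delta>a^2/3$.

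**Step 4: Sensitive layers carry a large signal.** Define
$$R_l=\frac{z_l^2}{s_l},\qquad R_*=\frac{2\log(1+\Delta)}{3a^2},\qquad k_l=\frac32a^2s_l .$$
By (8) and Bernoulli's inequality, $w_{l+1}^2\ge(1+\Delta)^{s_l}$. Using $\sinh t\ge t$ and $\cosh t\le e^{t^2/2}$,
$$\frac{R_{l+1}}{R_l}=w_{l+1}^2\,\frac{\sinh t_l}{t_l\cosh^3t_l}\ge(1+\Delta)^{s_l}e^{-3t_l^2/2}=e^{k_l(R_*-R_l)} .$$
By (9), $k_lR_l=\frac32t_l^2<1$. So the map $R\mapsto Re^{k_l(R_*-R)}$ is increasing on $[0,R_l]$. It follows that
$$R_{l+1}\ge\min\{R_l,R_*\}.$$

Now $R_1=w_1^2/s_1>1$ and $R_L=1$. This forces $R_*\le1$, and then $R_l\ge R_*$ for every $l$. Together with $\Delta>a^2/3$ and $a\le\frac12$, we obtain
$$1+\Delta\le e^{3a^2/2}\le\frac32,\qquad R_l\ge\frac15 .$$
The first bound and (8) prove the claims about the bulk.

**Step 5: The dominant eigenvalue.** Since $1/q(t)\ge1+\frac23t^2$,
$$s_{l+1}-s_l\ge\frac23t_l^2s_l=\frac23a^2R_ls_l^2\ge\frac2{15}a^2s_l^2 .$$
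Summing over $l<L$ gives $\Lambda\le\sum_ls_l^2\le1+\frac{15}{2}a^{-2}\le8a^{-2}$. Also $\Lambda\le L$, because each term is at most $1$.

For the lower bound, (9) gives $q(t_l)\ge e^{-2t_l^2/3}\ge e^{-a^2}$. Hence $s_{L-j}\ge e^{-ja^2}$, and
$$\Lambda\ge\frac23\sum_{j=0}^{L-1}e^{-2ja^2}\ge\frac{2}{3e^2}\min\{L,a^{-2}\}\ge\frac1{12}\min\{L,a^{-2}\}.\qquad∎$$
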